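\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\tbt}{\tilde{\boldsymbol{\theta}}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bg}{\boldsymbol{g}}
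\newcommand{\bmm}{\boldsymbol{m}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\allowdisplaybreaks

\title{How Memory in Optimization Algorithms\\ Can Be Removed Exactly and to Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum methods and adaptive optimizers compute each step from the entire past trajectory. Cattaneo and Shigida showed that such an algorithm stays within $O(h^2)$ of a corrected iteration without memory, where $h$ is the learning rate, and later obtained higher-order and exact results for heavy-ball momentum. We show that memory can be removed with no error from every algorithm whose update is Lipschitz in the past iterates with summable constants. A scalar recursion gives the exact number of steps for which this can be guaranteed, and the number is infinite if and only if $h$ does not exceed an explicit threshold. For general algorithms we also construct explicit memoryless iterations with error $O(h^R)$ for any $R$, provided the memory has a finite $R$th moment. For analytic updates with exponentially decaying memory, the series of correction terms gives an exponentially small error over a number of steps of order $h^{-2}$. As an application, we prove that heavy-ball is the only linear momentum scheme whose corrections all come from a modified loss. For Nesterov momentum, the second correction already does not.
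\end{abstract}

\section{Introduction}

Gradient descent (GD) with momentum, AdamW and Lion form their next step from a weighted record of earlier gradients. Their implicit bias is easier to read off once this record is eliminated, so that the step is a function of the current iterate alone. This paper studies how accurately, and for how long, the elimination can be carried out.

We work in the framework of Cattaneo and Shigida \cite{CS25a}, where an algorithm with memory is an iteration
\begin{equation}\label{eq:alg}
\bt^{(n+1)}=\bt^{(n)}-h\,\bF^{(n)}(\bt^{(n)},\ldots,\bt^{(0)})
\end{equation}
in $\R^d$ with learning rate $h>0$. The dependence of $\bF^{(n)}$ on $n$ accommodates bias correction and mini-batch losses $\cL^{(n)}$. Two families of examples will be used below.

\begin{example}[Linear momentum]\label{ex:linear}
For summable weights $c_k\ge0$, let
\[
\bF^{(n)}(\bt^{(n)},\ldots,\bt^{(0)})=\sum_{k=0}^n c_k\nabla\cL^{(n-k)}(\bt^{(n-k)}).
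\]
Heavy-ball momentum \cite{Polyak} has $c_k=\beta^k$. Nesterov momentum \cite{Nesterov}, in the form used in \cite{CS25a}, has $c_0=1+\beta$ and $c_k=\beta^{k+1}$ for $k\ge1$. The weights $c_k=(1+k)^{-p-1}$ with $p>0$ give a power-law memory.
\end{example}

\begin{example}[AdamW; \cite{KB,LH}]\label{ex:adam}
For $\beta_1,\beta_2\in(0,1)$ put $w_{i,k}=(1-\beta_i)\beta_i^k/(1-\beta_i^{n+1})$, and with componentwise operations let
\[
\bF^{(n)}=\frac{\bmm}{\sqrt{\bv}+\varepsilon}+\lambda\bt^{(n)},\qquad
\bmm=\sum_{k=0}^n w_{1,k}\,\bg_k,\qquad
\bv=\sum_{k=0}^n w_{2,k}\,\bg_k^2,
\]
where $\bg_k=\nabla\cL^{(n-k)}(\bt^{(n-k)})$. This standard form is in general not twice differentiable. The variant analyzed in \cite{CS25a} has $\sqrt{\bv+\varepsilon}$ in the denominator.
\end{example}

We look for an iteration without memory,
\begin{equation}\label{eq:memoryless}
\tbt^{(n+1)}=\tbt^{(n)}-h\,\tilde{\bF}^{(n)}(\tbt^{(n)}),\qquad \tbt^{(0)}=\bt^{(0)},
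\end{equation}
whose update $\tilde{\bF}^{(n)}$ may depend on $h$ but not on the initial condition. The main theorem of \cite{CS25a} and its corollary give such an update, with one correction term, for which $\bt^{(n)}-\tbt^{(n)}=O(h^2)$ when $n\le T/h$. They require two derivatives of $\bF^{(n)}$ and two moments of the memory. For heavy-ball momentum, the same authors \cite{CS25b} reached every finite order, and obtained an exact representation under the sharp condition $hL\le(1-\sqrt\beta)^2$, where $L$ bounds the Hessians. For the general iteration \eqref{eq:alg}, $O(h^2)$ is to our knowledge still the best bound, and it is the one used in the recent study of mini-batch Adam \cite{CS26}. We improve it as follows.

\begin{enumerate}
\item \emph{No error} (Theorem~\ref{th:exact}). Under a Lipschitz condition weaker than the assumption of \cite{CS25a}, the algorithm is exactly memoryless at all steps $n<N(h)$, where $N(h)$ is given by a scalar recursion. This range cannot be extended by even one step. It contains any fixed horizon $T/h$ once $h$ is small, and it is infinite if and only if $h\le h_*$ for an explicit $h_*$.
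\item \emph{Every order, without smoothness} (Theorem~\ref{th:sweeps}). An explicit update that uses no derivatives of $\bF^{(n)}$ has error $O(h^R)$ if the memory has $R$ moments. For $h\le h_*$ its error on a fixed horizon is at most $C(h/h_*)^R$, with $C$ independent of $R$.
\item \emph{Correction terms of every order} (Theorems~\ref{th:series} and~\ref{th:analytic}). For smooth updates, a polynomial in $h$ has error $O(h^R)$. The case $R=2$ is the result of \cite{CS25a}. For analytic updates with exponentially decaying memory, the error is $O(e^{-c/h})$ for $n\le c/h^2$. Examples show that the moment condition is needed and that the exponential one-step rate is optimal.
\item \emph{Existence of a modified loss} (Theorem~\ref{th:loss}). For full-batch linear momentum, the first $J$ corrections are gradients for every loss if and only if the weights have the moments of a geometric sequence up to order $J$.
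\end{enumerate}

The method is to recover the past from the present by solving \eqref{eq:alg} backward as a fixed-point problem. This idea comes from the work of Ryabov and Driver on differential equations with small delays \cite{Driver}. Section~\ref{sec:intuition} treats a one-dimensional case, Section~\ref{sec:theory} contains the general theory, and Sections~\ref{sec:application} and~\ref{sec:further} apply it. Earlier work is discussed further in Appendix~\ref{app:lit}, and the remaining appendices contain the proofs.

\subsection{Notation}

The norm $\norm{\cdot}$ is Euclidean, or the induced norm of a multilinear map. A \emph{history} is a tuple $\bx=(\bx^{(0)},\ldots,\bx^{(n)})$. For $t\le n$ we abbreviate $\bF^{(t)}[\bx]=\bF^{(t)}(\bx^{(t)},\ldots,\bx^{(0)})$. The history with all entries equal to $\bt$ is $\bar\bt$, and $\bF^{(t)}(\bt)=\bF^{(t)}[\bar\bt]$. Likewise $D^m\bF^{(t)}(\bt)$ is the $m$th derivative of $\bF^{(t)}$ at $\bar\bt$, an $m$-linear function of histories. The constant $C$ may change from line to line. Neither $C$ nor the constants in $O(\cdot)$ depend on $h$, $n$ or the initial condition. We set $0^0=1$.

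\section{Building Intuition: Memory Can Be Removed Until Trajectories Meet}\label{sec:intuition}

Run heavy-ball momentum on the one-dimensional loss $\cL(\theta)=L\theta^2/2$. Then $\theta^{(n)}=u_n\theta^{(0)}$, where
\[
u_0=1,\qquad u_{n+1}=u_n-h\sum_{k=0}^nL\beta^ku_{n-k}.
\]
If $u_n\ne0$, the current iterate determines the whole trajectory, and $\theta^{(n+1)}=(u_{n+1}/u_n)\theta^{(n)}$ is an exact update without memory. If $u_n=0$, all trajectories pass through the minimizer at step $n$ with different velocities, and no function of $\theta^{(n)}$ can produce $\theta^{(n+1)}$.

The sequence $u_n$ stays positive exactly when $hL\le(1-\sqrt\beta)^2$, which is the condition for the method to be overdamped or critically damped. If it changes sign, then by continuity it hits zero exactly for some curvature at most $L$. So positivity of $u_n$ is the natural condition when only an upper bound on the curvature is known.

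This example turns out to be the worst case in general. It suffices to replace $L\beta^k$ by the Lipschitz constant of the update with respect to the iterate $k$ steps back.

\section{General Theory: Removing Memory}\label{sec:theory}

\begin{assumption}[Lipschitz Memory]\label{ass:lip}
There are $B>0$ and positive numbers $\gamma_k$ with $\sum_{k\ge0}\gamma_k<\infty$ such that, for all $n$ and all histories $\bx,\by$ in $\R^d$,
\begin{equation}\label{eq:lip}
\norm{\bF^{(n)}[\bx]}\le B,\qquad
\norm{\bF^{(n)}[\bx]-\bF^{(n)}[\by]}\le\sum_{k=0}^n\gamma_k\norm{\bx^{(n-k)}-\by^{(n-k)}}.
\end{equation}
\end{assumption}

Suppose \eqref{eq:lip} is known only on an open convex set $\cD$. We then extend $\bF^{(n)}$ continuously to the closure, and compose each argument with the nearest-point projection onto $\overline\cD$. This preserves \eqref{eq:lip} and every trajectory that stays in $\cD$. In this sense the assumption of \cite{CS25a} implies Assumption~\ref{ass:lip}, with $\sum_kk^2\gamma_k<\infty$. Examples~\ref{ex:linear} and~\ref{ex:adam} are verified in Appendix~\ref{app:examples}.

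Motivated by Section~\ref{sec:intuition}, define
\begin{equation}\label{eq:u}
u_0=1,\qquad u_{n+1}=u_n-h\sum_{k=0}^n\gamma_ku_{n-k},\qquad N(h)=\inf\{n:u_n\le0\},
\end{equation}
with $\inf\emptyset=\infty$, and
\begin{equation}\label{eq:hstar}
\Gamma(z)=\sum_{k\ge0}\gamma_kz^k,\qquad \boxed{h_*=\sup_{z>1}\frac{1-z^{-1}}{\Gamma(z)}.}
\end{equation}
The ratio is read as zero where $\Gamma(z)=\infty$, so $h_*>0$ exactly when $\gamma_k$ decays exponentially. In that case the supremum is attained, since the ratio is upper semicontinuous and tends to zero at $1$ and at $\infty$. We then fix a maximizer $z_*$ and put $\Lambda=\Gamma(z_*)$.

\subsection{Deriving the Exact Memoryless Iteration}

Fix $n$ and $\bt$. Summing \eqref{eq:alg} from step $s$ to step $n-1$ suggests a map on histories, which we call a \emph{sweep}:
\begin{equation}\label{eq:sweep}
(\cT_{n,\bt}\,\bx)^{(s)}=\bt+h\sum_{t=s}^{n-1}\bF^{(t)}[\bx],\qquad 0\le s\le n.
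\end{equation}
Its fixed points are precisely the trajectories of \eqref{eq:alg} that are at $\bt$ at step $n$. Start from the constant history, sweep $R-1$ times, and evaluate the update:
\begin{equation}\label{eq:GR}
\boxed{\bG_R^{(n)}(\bt)=\bF^{(n)}\big[\cT_{n,\bt}^{\,R-1}\bar\bt\big].}
\end{equation}

\begin{theorem}[Exact removal of memory]\label{th:exact}
Let Assumption~\ref{ass:lip} hold.
\begin{enumerate}
\item[(i)] For every $n<N(h)$, the limit $\bG^{(n)}=\lim_{R\to\infty}\bG^{(n)}_R$ exists and is Lipschitz with constant $(1-u_{n+1}/u_n)/h$. It is the only function for which every trajectory of \eqref{eq:alg} satisfies
\[
\bt^{(n+1)}=\bt^{(n)}-h\,\bG^{(n)}(\bt^{(n)}).
\]
\item[(ii)] If $N(h)<\infty$, some algorithm satisfying Assumption~\ref{ass:lip} with the same constants has two trajectories that agree at step $N(h)$ and differ at the next step. It can be taken to be full-batch linear momentum on a convex loss.
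\item[(iii)] $N(h)=\infty$ if and only if $h\le h_*$. In this case every $\bG^{(n)}$ is $\Lambda$-Lipschitz.
\item[(iv)] Fix $a>\Gamma(1)$ and $T>0$. For all small $h$ we have $N(h)>T/h$, and $\bG^{(n)}$ is $a$-Lipschitz for $n<T/h$. If $\sum_kk^p\gamma_k<\infty$ for some $p>0$, the same holds with $T=(p/a)\log(1/h)$. If $(1+k)^{p+1}\gamma_k$ is bounded away from $0$ and $\infty$, then
\[
N(h)\sim\frac{p}{\Gamma(1)}\,\frac{\log(1/h)}{h}\qquad\text{as }h\to0.
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:exact} contains the proof. The bound $B$ is not used in parts (i), (iii) and (iv).

Thus, under the assumption of \cite{CS25a} and for small $h$, the error $O(h^2)$ on a fixed horizon can be replaced by zero error on a horizon that grows like $\log(1/h)$. If the memory decays exponentially, the error is zero for all $n$.

For heavy-ball momentum with $L$-Lipschitz gradients, $\gamma_k=L\beta^k$ gives $z_*=\beta^{-1/2}$ and $h_*=(1-\sqrt\beta)^2/L$. This recovers the threshold of \cite{CS25b}. For Nesterov momentum, $\gamma_k=Lc_k$ gives $z_*=(1+\beta)/(2\beta)$ and $h_*=(1-\beta)^2/((1+\beta)^2L)$.

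\subsection{Approximation Bounds without Smoothness}

The exact update is defined by a limit. The next result shows that each sweep gains one order of accuracy. Write $\nu_r=\sum_k(1+k)^r\gamma_k$.

\begin{theorem}[Finitely many sweeps: global error bound]\label{th:sweeps}
Let Assumption~\ref{ass:lip} hold, let $R\ge1$, and run \eqref{eq:memoryless} with $\tilde\bF^{(n)}=\bG_R^{(n)}$. Then for every $n\ge0$,
\[
\norm{\bt^{(n)}-\tbt^{(n)}}\le\epsilon_R\,\frac{e^{\Lambda_Rnh}-1}{\Lambda_R}
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] $\nu_R<\infty$, with $\epsilon_R=B\nu_1\cdots\nu_R\,h^R$ and $\Lambda_R=\sum_{i=0}^{R-1}\nu_0\cdots\nu_i\,h^i$;
\item[(ii)] $h\le h_*$, with $\epsilon_R=B(h/h_*)^R$ and $\Lambda_R=\Lambda$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:sweeps} for the proof. Already for $R=2$ the theorem gives the rate of \cite{CS25a} without differentiability. For every $R$ it covers AdamW in the standard form of Example~\ref{ex:adam}.

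\subsection{Correction Terms of Every Order}

To interpret the effect of memory, one wants an expansion in $h$ whose coefficients do not depend on $h$. Substitute $\bx=\bar\bt+\sum_{j\ge1}h^j\bY_j$ and $\bF^{(t)}[\bx]=\sum_{j\ge0}h^j\bA_j^{(t)}$ into $\bx=\cT_{n,\bt}\bx$. Matching powers of $h$ gives $\bA_0^{(t)}=\bF^{(t)}(\bt)$ and, for $j\ge1$ and $0\le s,t\le n$,
\begin{equation}\label{eq:rec}
\bY_j^{(s)}=\sum_{t=s}^{n-1}\bA_{j-1}^{(t)},\qquad
\bA_j^{(t)}=\sum_{m=1}^j\frac1{m!}\sum_{\substack{j_1+\cdots+j_m=j\\ j_1,\ldots,j_m\ge1}}D^m\bF^{(t)}(\bt)[\bY_{j_1},\ldots,\bY_{j_m}].
\end{equation}
We take \eqref{eq:rec} as the definition of these quantities, which depend on $n$ and $\bt$, and set
\begin{equation}\label{eq:PR}
\boxed{\bM_j^{(n)}(\bt)=\bA_j^{(n)},\qquad \bP_R^{(n)}(\bt)=\sum_{j=0}^{R-1}h^j\bM_j^{(n)}(\bt).}
\end{equation}
In particular $\bM_0^{(n)}(\bt)=\bF^{(n)}(\bt)$, and
\[
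h\bM_1^{(n)}(\bt)=h\sum_{k=1}^n\frac{\partial\bF^{(n)}}{\partial\bt^{(n-k)}}(\bt)\sum_{t=n-k}^{n-1}\bF^{(t)}(\bt)
\]
is the correction term of \cite{CS25a}. In the rest of this section $\cD\subset\R^d$ is open and convex. As in that paper, the bounds are asserted for as long as the iterates remain in $\cD$.

\begin{assumption}[Memory Decay of Order $R$]\label{ass:smooth}
Let $R\ge2$. Each $\bF^{(n)}$ is $C^R$ on $\cD^{n+1}$, and there are constants $B$ and $\gamma_{k_1,\ldots,k_m}$, independent of $n$ and with $\gamma_k>0$, such that for $1\le m\le R$
\[
\norm{\bF^{(n)}}\le B,\qquad
\Big\lVert\frac{\partial^m\bF^{(n)}}{\partial\bt^{(n-k_1)}\cdots\partial\bt^{(n-k_m)}}\Big\rVert\le\gamma_{k_1,\ldots,k_m}.
\]
Moreover, for all positive integers $p_1,\ldots,p_m$ with sum $R$,
\begin{equation}\label{eq:moments}
\sum_{k_1,\ldots,k_m}\gamma_{k_1,\ldots,k_m}\prod_{i=1}^m(1+k_i)^{p_i}<\infty,
\end{equation}
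where the indices $k_i$ start from $0$ if $m<R$ and from $1$ if $m=R$.
\end{assumption}

For $R=2$ this is equivalent to the assumption of \cite{CS25a}.

\begin{theorem}[Order $R$: 1-step and global error bounds]\label{th:series}
Let Assumption~\ref{ass:smooth} hold. Then $\bM_0^{(n)},\ldots,\bM_{R-1}^{(n)}$ are bounded on $\cD$ uniformly in $n$. For $h\le1$, the iteration \eqref{eq:memoryless} with $\tilde\bF^{(n)}=\bP_R^{(n)}$ satisfies
\begin{align}
\norm{\tbt^{(n+1)}-\tbt^{(n)}+h\bF^{(n)}(\tbt^{(n)},\ldots,\tbt^{(0)})}&\le Ch^{R+1},\label{eq:local1}\\
\norm{\bt^{(n+1)}-\bt^{(n)}+h\bP_R^{(n)}(\bt^{(n)})}&\le Ch^{R+1},\label{eq:local2}\\
\norm{\bt^{(n)}-\tbt^{(n)}}&\le Ce^{\Gamma(1)nh}\,h^R.\label{eq:global}
\end{align}
\end{theorem}

We prove this in Appendix~\ref{app:series}. If $\cD=\R^d$ and $n<N(h)$, every point is the $n$th iterate of some trajectory. Hence \eqref{eq:local2} identifies the corrections as the expansion of the exact update:
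\begin{equation}\label{eq:asym}
\bG^{(n)}=\bP_R^{(n)}+O(h^R).
\end{equation}

For analytic updates the order can grow as $h$ decreases. Let $\cD_\rho$ be the set of points of $\mathbb C^d$ at distance less than $\rho$ from $\cD$.

\begin{assumption}[Analytic Memory]\label{ass:analytic}
For some $\rho>0$, every $\bF^{(n)}$ extends holomorphically to $\cD_\rho^{n+1}$ and satisfies \eqref{eq:lip} there, with exponentially decaying $\gamma_k>0$.
\end{assumption}

\begin{theorem}[Exponentially small error]\label{th:analytic}
Under Assumption~\ref{ass:analytic} there are $c_1,c_2,C,h_0>0$ with the following property. If $h\le h_0$, $R=\lceil c_1/h\rceil$ and $\tilde\bF^{(n)}=\bP_R^{(n)}$, then
\[
\norm{\bt^{(n+1)}-\bt^{(n)}+h\bP_R^{(n)}(\bt^{(n)})}\le Che^{-c_2/h},\qquad
\norm{\bt^{(n)}-\tbt^{(n)}}\le Ce^{Cnh-c_2/h}.
\]
\end{theorem}

The argument is given in Appendix~\ref{app:analytic}. The global error remains exponentially small for $n\le c_2/(2Ch^2)$. This is the scale on which a correction of size $h^2$ per step can accumulate to a displacement of order one, and a bound of the form $h^Re^{Cnh}$ with fixed $R$ says nothing there.

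Both theorems are sharp in the following sense, as shown in Appendix~\ref{app:sharp}.

\begin{proposition}[Lower bounds]\label{prop:sharp}
Write $\bt=(\xi,\zeta)\in\cD=(-1,3)\times\R$, let $h\le1$, and let $\bF^{(n)}=\big(1,\sum_{k=0}^nc_kf(\xi^{(n-k)})\big)$ with summable $c_k>0$.
\begin{enumerate}
\item[(i)] Let $f(\xi)=e^\xi$. Then Assumption~\ref{ass:smooth} is equivalent to $\sum_kk^Rc_k<\infty$. Whether or not this sum is finite, for $\xi^{(0)}=1$, $n=\lfloor1/h\rfloor$ and $\tilde\bF^{(t)}=\bP_R^{(t)}$,
\[
\liminf_{h\to0}h^{-R}\norm{\bt^{(n)}-\tbt^{(n)}}\ge\frac1{R!}\sum_kk^Rc_k.
\]
\item[(ii)] Let $f(\xi)=1/(1+\xi^2)$ and $c_k=\beta^k$ with $0<\beta<1$. Then Assumption~\ref{ass:analytic} holds. For $n=\lceil1/h\rceil$, $\xi^{(0)}=nh$ and every $R\ge1$,
\[
\norm{\bt^{(n+1)}-\bt^{(n)}+h\bP_R^{(n)}(\bt^{(n)})}\ge\tfrac15h\beta^{\lceil1/h\rceil}.
\]
\end{enumerate}
\end{proposition}

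So at a fixed learning rate the power series can have limited accuracy, while the sweeps converge to the exact update.

\section{Application: Which Momentum Schemes Modify the Loss}\label{sec:application}

Consider Example~\ref{ex:linear} with a single loss $\cL\in C^\infty(\R^d)$ and exponentially decaying weights, not all zero. Put $\mu_j=\sum_kk^jc_k$. To discard the initial transient, let $\bM_j=\lim_{n\to\infty}\bM_j^{(n)}$; Appendix~\ref{app:loss} shows that the limit exists. The first two terms are gradients:
\[
\bM_0=\mu_0\nabla\cL,\qquad \bM_1=\tfrac12\mu_0\mu_1\nabla\norm{\nabla\cL}^2.
\]
At the accuracy of \cite{CS25a}, every such scheme is therefore GD on a modified loss. For heavy-ball momentum this remains true at all orders \cite{CS25b}. We show that no other scheme has this property.

There is exactly one geometric sequence with the same $\mu_0$ and $\mu_1$ as $(c_k)$, namely
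\[
\hat c_k=\mu_0(1-\hat\beta)\hat\beta^k,\qquad \hat\beta=\frac{\mu_1}{\mu_0+\mu_1}.
\]
Denote its moments by $\hat\mu_j$ and its correction terms by $\hat\bM_j$.

\begin{theorem}[Existence of a modified loss]\label{th:loss}
Let $d\ge3$ and $J\ge1$. The fields $\bM_0,\ldots,\bM_J$ are gradients for every $\cL\in C^\infty(\R^d)$ if and only if $\mu_j=\hat\mu_j$ for all $j\le J$. In particular, all the $\bM_j$ are gradients for every loss if and only if $c_k=\hat c_k$ for all $k$.
\end{theorem}

The proof, in Appendix~\ref{app:loss}, also identifies the first obstruction. Since $\hat\mu_2=\mu_1+2\mu_1^2/\mu_0$, formula \eqref{eq:diff} there gives
\[
\bM_2=\hat\bM_2+\frac{\mu_0\kappa}{2}\Big((\nabla^2\cL)^2\nabla\cL+\nabla^3\cL[\nabla\cL,\nabla\cL]\Big),\qquad
\kappa=\mu_0\mu_2-\mu_0\mu_1-2\mu_1^2.
\]
Here $\hat\bM_2$ is a gradient, and the field in parentheses in general is not.

For a finite mixture of exponential averages, $c_k=\sum_iw_i(1-\beta_i)\beta_i^k$ with $w_i>0$, put $\tau_i=\beta_i/(1-\beta_i)$. Then $\mu_0=\sum_iw_i$, $\mu_1=\sum_iw_i\tau_i$ and $\mu_2=\sum_iw_i(\tau_i+2\tau_i^2)$, so
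\[
\kappa=2\sum_{i<i'}w_iw_{i'}(\tau_i-\tau_{i'})^2.
\]
Hence \emph{once two different decay rates are mixed, the second correction is in general not a modification of the loss}. Nesterov momentum mixes the rates $0$ and $\beta$, and has $\kappa=2\beta^3/(1-\beta)^3$. Quasi-hyperbolic momentum \cite{MY} and aggregated momentum \cite{Lucas} are also mixtures of this kind.

\section{Further Implications}\label{sec:further}

\subsection{Long Horizons}

The factor $e^{\Gamma(1)nh}$ in \eqref{eq:global} allows for trajectories that separate exponentially. It can be removed if the uncorrected iteration does not expand distances.

\begin{corollary}[Global error bound on long horizons]\label{cor:long}
Let $R\ge2$, let Assumption~\ref{ass:smooth} hold with $R+1$ in place of $R$, and take $\tilde\bF^{(n)}=\bP_R^{(n)}$. Suppose there is $\alpha\ge0$ such that $\bt\mapsto\bt-h\bF^{(n)}(\bt)$ is $(1-\alpha h)$-Lipschitz on $\cD$ for all $n$ and all small $h$. Then, for small $h$ and while the iterates remain in $\cD$:
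\begin{enumerate}
\item[(i)] if $\alpha>0$, then $\bt^{(n)}-\tbt^{(n)}=O(h^R)$ uniformly in $n\ge0$;
\item[(ii)] if $\alpha=0$, then $\bt^{(n)}-\tbt^{(n)}=O(h^{R-1})$ uniformly in $n\le T/h^2$, for any fixed $T$.
\end{enumerate}
\end{corollary}

The proof is at the end of Appendix~\ref{app:series}. For Example~\ref{ex:linear} with $c_0>0$ and bounded Hessians, the Lipschitz hypothesis holds with $\alpha=0$ if the losses are convex, and with $\alpha>0$ if they are uniformly strongly convex.

\subsection{Mini-Batch Training}

The constants in Section~\ref{sec:theory} depend only on the order and on the bounds in the assumptions. If those bounds hold for every mini-batch, the theorems hold simultaneously for all orderings of the data, with no independence assumption. The functions $\bG^{(n)}$, $\bG_R^{(n)}$ and $\bM_j^{(n)}$ depend only on the batches used up to step $n$.

\section{Limitations and Future Directions}\label{sec:limitations}

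The quantities $N(h)$ and $h_*$ are sharp for the class of algorithms with given $\gamma_k$. A particular algorithm on a particular loss may do much better. For AdamW our constants deteriorate as $\varepsilon\to0$, so the guaranteed learning rates are far smaller than those used in practice. Lion with the discontinuous sign function is not covered.

The exact update depends on $n$ and, in mini-batch training, on earlier batches. It is a tool for analysis and does not give a cheaper implementation.

Theorem~\ref{th:loss} concerns Euclidean gradients in the original coordinates. We do not know which schemes admit a modified loss after a change of variables or of metric. The corresponding question for the higher corrections of AdamW is also left open.

\begin{thebibliography}{99}\small

\bibitem{BG} G.~Benettin and A.~Giorgilli. On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms. \emph{J. Stat. Phys.}, 74, 1994.

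\bibitem{CS25a} M.~D. Cattaneo and B.~Shigida. How memory in optimization algorithms implicitly modifies the loss. \emph{NeurIPS}, 2025. arXiv:2502.02132.

\bibitem{CS25b} M.~D. Cattaneo and B.~Shigida. Modified loss of momentum gradient descent: Fine-grained analysis. arXiv:2509.08483, 2025.

\bibitem{CS26} M.~D. Cattaneo and B.~Shigida. The effect of mini-batch noise on the implicit bias of Adam. arXiv:2602.01642, 2026.

\bibitem{ChenShen} S.~Chen and J.~Shen. Smooth inertial manifolds for neutral differential equations with small delays. arXiv:1911.07385, 2019.

\bibitem{Chicone} C.~Chicone. Inertial and slow manifolds for delay equations with small delays. \emph{J. Differential Equations}, 190, 2003.

\bibitem{Driver} R.~D. Driver. On Ryabov's asymptotic characterization of the solutions of quasi-linear differential equations with small delays. \emph{SIAM Review}, 10, 1968.

\bibitem{Ghosh} A.~Ghosh, H.~Lyu, X.~Zhang, and R.~Wang. Implicit regularization in heavy-ball momentum accelerated stochastic gradient descent. \emph{ICLR}, 2023.

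\bibitem{GL} I.~Gy\H{o}ri and G.~Ladas. \emph{Oscillation Theory of Delay Differential Equations}. Oxford University Press, 1991.

\bibitem{GP} I.~Gy\H{o}ri and M.~Pituk. Special solutions of neutral functional differential equations. \emph{J. Inequal. Appl.}, 6:99--117, 2001.

\bibitem{HLW} E.~Hairer, C.~Lubich, and G.~Wanner. \emph{Geometric Numerical Integration}. Springer, 2nd edition, 2006.

\bibitem{KB} D.~P. Kingma and J.~Ba. Adam: A method for stochastic optimization. \emph{ICLR}, 2015.

\bibitem{Kirchgraber} U.~Kirchgraber. Multi-step methods are essentially one-step methods. \emph{Numer. Math.}, 48, 1986.

\bibitem{KS} N.~B. Kovachki and A.~M. Stuart. Continuous time analysis of momentum methods. \emph{J. Mach. Learn. Res.}, 22, 2021.

\bibitem{LH} I.~Loshchilov and F.~Hutter. Decoupled weight decay regularization. \emph{ICLR}, 2019.

\bibitem{Lucas} J.~Lucas, S.~Sun, R.~Zemel, and R.~Grosse. Aggregated momentum: Stability through passive damping. \emph{ICLR}, 2019.

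\bibitem{Lyu} B.~Lyu et al. Heavy-ball momentum method in continuous time and discretization error analysis. 2025.

\bibitem{MY} J.~Ma and D.~Yarats. Quasi-hyperbolic momentum and Adam for deep learning. \emph{ICLR}, 2019.

\bibitem{Neishtadt} A.~I. Neishtadt. The separation of motions in systems with rapidly rotating phase. \emph{J. Appl. Math. Mech.}, 48, 1984.

\bibitem{Nesterov} Y.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.}, 27, 1983.

\bibitem{Polyak} B.~T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.}, 4, 1964.

\bibitem{SV} A.~J. Steyer and E.~S. Van Vleck. Underlying one-step methods and nonautonomous stability of general linear methods. arXiv:1709.02059, 2017.

\end{thebibliography}

\appendix

\section{Related Literature}\label{app:lit}

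The framework \eqref{eq:alg} and the first correction term are due to Cattaneo and Shigida \cite{CS25a}. Their paper \cite{CS25b} is the closest to ours. For heavy-ball momentum it proves approximation bounds of every finite order, an exact representation with a sharp step-size condition, and the gradient structure of the corrections. It also studies the combinatorics of the coefficients, which we do not. Our recursion \eqref{eq:rec} extends their expansion of the history to general updates, and Step~2 of Appendix~\ref{app:loss} reproves their gradient property for completeness. Other work on heavy-ball momentum includes the invariant manifold of Kovachki and Stuart \cite{KS} and the piecewise modified equations of Ghosh et al.\ \cite{Ghosh} and Lyu et al.\ \cite{Lyu}, the latter of arbitrary order in the full-batch case.

Solving backward from one point, by successive approximations in an exponentially weighted norm, is the classical construction of ``special solutions'' of equations with a small bounded delay \cite{Driver,GP}. Their smoothness and expansion in the delay are studied in \cite{Chicone,ChenShen}. The underlying one-step method of a multistep scheme \cite{Kirchgraber,SV} is a related reduction. These results describe an attracting family of solutions. In our setting the delay is unbounded and every trajectory is generated by a single initial point, so the reduction can be exact for all trajectories. Using the sequence \eqref{eq:u} as the weight is what handles memory with slower than exponential decay and yields the exact horizon.

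The link between positive solutions and real characteristic roots, used in Theorem~\ref{th:exact}(iii), is standard in oscillation theory \cite{GL}. Obtaining exponentially small errors by truncating a divergent series after about $1/h$ terms is familiar from averaging and backward error analysis \cite{Neishtadt,BG,HLW}.

\section{Details for Examples: Verifying the Assumptions}\label{app:examples}

Let $\cD$ be bounded, open and convex. Assume that all $\nabla\cL^{(n)}$ are bounded by $B_0$ and $L$-Lipschitz on $\cD$. Any $\gamma_k$ below that vanishes may be replaced by a positive, exponentially small number.

\paragraph{Linear momentum.} The bounds \eqref{eq:lip} hold with $\gamma_k=Lc_k$. Mixed derivatives with respect to different past iterates vanish. So Assumption~\ref{ass:smooth} holds if $\sum_kk^Rc_k<\infty$ and the losses have uniformly bounded continuous derivatives of orders $1,\ldots,R+1$.

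\paragraph{AdamW.} Mark by primes the quantities of Example~\ref{ex:adam} computed from a second history. We have $w_{i,k}\le\beta_i^k$ and $\norm{\bmm}\le B_0$. Each component of $\sqrt{\bv}$ is a weighted $\ell_2$ norm, so
\[
\norm{\sqrt{\bv}-\sqrt{\bv'}}\le\Big(\sum_kw_{2,k}\norm{\bg_k-\bg_k'}^2\Big)^{1/2}\le\sum_k\beta_2^{k/2}\norm{\bg_k-\bg'_k}.
\]
The two quotients $\bmm/(\sqrt{\bv}+\varepsilon)$ differ by at most $\varepsilon^{-1}\norm{\bmm-\bmm'}+B_0\varepsilon^{-2}\norm{\sqrt{\bv}-\sqrt{\bv'}}$. Hence \eqref{eq:lip} holds with
\[
\gamma_k=L\big(\varepsilon^{-1}\beta_1^k+B_0\varepsilon^{-2}\beta_2^{k/2}\big)+\lambda\one\{k=0\},
\]
and $h_*>0$.

\paragraph{Functions of momentum variables.} The examples of \cite{CS25a} have the form
\[
\bF^{(n)}=\Phi(\bmm_1,\ldots,\bmm_I),\qquad \bmm_i=b_i^{(n)}\sum_{k=0}^n\beta_i^k\bg_i^{(n-k)}(\bt^{(n-k)}),
\]
with bounded $b_i^{(n)}$ and $0\le\beta_i\le\beta$ for some $\beta\in(0,1)$. Suppose $(\bmm_1,\ldots,\bmm_I)$ ranges in a compact convex set $\mathcal M$.

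If $\Phi$ is $C^R$ near $\mathcal M$ and the $\bg_i^{(n)}$ are bounded in $C^R(\cD)$, the chain rule gives $\gamma_{k_1,\ldots,k_m}=C\beta^{\max_ik_i}$. Thus Assumption~\ref{ass:smooth} holds.

Suppose instead that $\Phi$ is real-analytic near $\mathcal M$, and that the $\bg_i^{(n)}$ extend to uniformly bounded holomorphic functions on some $\cD_{\rho_0}$. By Cauchy's estimates they are uniformly Lipschitz on $\cD_{\rho_0/2}$. For histories in $\cD_\rho$, the momentum variables are then within $O(\rho)$ of $\mathcal M$. For small $\rho$ the function $\Phi$ is holomorphic, bounded and Lipschitz on this neighborhood, so Assumption~\ref{ass:analytic} holds with $\gamma_k=C\beta^k$. For such losses this covers heavy-ball and Nesterov momentum, AdamW and NAdam with $\varepsilon$ under the square root, and Lion with the soft sign $x/\sqrt{x^2+\varepsilon}$.

\section{Proof of Theorem~\ref{th:exact}}\label{app:exact}

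Fix $n$. For a history $\bx$, let $|\bx|$ be the vector with entries $|\bx|_\ell=\norm{\bx^{(n-\ell)}}$, $0\le\ell\le n$. Inequalities between such vectors are entrywise, and $\one$ is the vector of ones. Define the order-preserving linear map
\[
(Kv)_\ell=h\sum_{l=1}^{\ell}\sum_{k=0}^{n-l}\gamma_kv_{l+k}.
\]
By \eqref{eq:lip} and \eqref{eq:sweep},
\begin{equation}\label{eq:compare}
|\cT_{n,\bt}\bx-\cT_{n,\bt'}\by|\le\norm{\bt-\bt'}\one+K|\bx-\by|.
\end{equation}
Iterating this from the constant histories and using \eqref{eq:lip} once more, we get
\begin{equation}\label{eq:lipGR}
\operatorname{Lip}\bG_R^{(n)}\le\sum_{\ell=0}^n\gamma_\ell\sum_{i=0}^{R-1}(K^i\one)_\ell.
\end{equation}
If $w\ge0$ and $\one+Kw\le w$, then $\sum_{i<R}K^i\one\le w$ by induction on $R$. Therefore
\begin{equation}\label{eq:super}
w\ge0,\quad \one+Kw\le w\quad\Longrightarrow\quad \operatorname{Lip}\bG_R^{(n)}\le\sum_{\ell=0}^n\gamma_\ell w_\ell\ \text{ for all }R.
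\end{equation}

\paragraph{Part (i).} Since $n<N(h)$, we have $1=u_0\ge\cdots\ge u_n>0$. Put $w_\ell=u_{n-\ell}$. By \eqref{eq:u},
\[
(Kw)_\ell=\sum_{l=1}^\ell(u_{n-l}-u_{n-l+1})=w_\ell-u_n\le(1-u_n)w_\ell.
\]
By \eqref{eq:compare}, $\cT_{n,\bt}$ is a contraction in the norm $\max_\ell|\bx|_\ell/w_\ell$. So exactly one trajectory $\by$ is at $\bt$ at step $n$, the sweeps converge to it, and $\bG_R^{(n)}(\bt)\to\bF^{(n)}[\by]$. This gives the representation, and also its uniqueness because $\bt$ was arbitrary. Since $\one+K(w/u_n)=w/u_n$, \eqref{eq:super} yields
\[
\operatorname{Lip}\bG^{(n)}\le\sum_{\ell=0}^n\gamma_\ell\frac{u_{n-\ell}}{u_n}=\frac{1-u_{n+1}/u_n}{h}.
\]

\paragraph{Part (ii).} It suffices to treat $d=1$, as other coordinates can be left fixed. Put $N=N(h)$, and write $u_n(h')$ for the sequence \eqref{eq:u} with learning rate $h'$. The continuous function $a\mapsto\min_{n\le N}u_n(ah)$ equals $1$ at $a=0$ and is nonpositive at $a=1$. So it vanishes at some $a\in(0,1]$. Let $n_0\le N$ be the first index with $u_{n_0}(ah)=0$. The earlier terms lie in $(0,1]$, and $u_{n_0+1}(ah)<0$.

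Let $b=B/\Gamma(1)$ and $\sigma(x)=\max(-b,\min(x,b))$, which is the derivative of a convex Huber loss. The update $F^{(n)}=a\sum_{k=0}^n\gamma_k\sigma(\theta^{(n-k)})$ satisfies Assumption~\ref{ass:lip}. Its trajectory from $0$ stays at $0$. Its trajectory from $b$ equals $bu_s(ah)$ for $s\le n_0+1$. The two agree at step $n_0$ and differ at step $n_0+1$. Part (i) rules out $n_0<N$, so $n_0=N$.

\paragraph{Part (iii).} For $z>1$ and $N\in\mathbb N\cup\{\infty\}$ we claim that
\begin{equation}\label{eq:positive}
h\sum_{k<N}\gamma_kz^k\le1-z^{-1}\quad\Longrightarrow\quad u_{n+1}\ge u_n/z>0\ \text{ for all }n<N.
\end{equation}
Indeed, if the conclusion holds before step $n$, then $u_n>0$ and $u_{n-k}\le z^ku_n$. Hence $u_{n+1}\ge u_n(1-h\sum_{k\le n}\gamma_kz^k)\ge u_n/z$.

If $h\le h_*$, take $z=z_*$ and $N=\infty$. Then $N(h)=\infty$ and $\sum_\ell\gamma_\ell u_{n-\ell}/u_n\le\Lambda$.

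Conversely, let all $u_n$ be positive and put $r_n=u_n/u_{n+1}$. Dividing \eqref{eq:u} by $u_n$ gives
\[
1-r_n^{-1}=h\sum_{k=0}^n\gamma_k\,r_{n-1}\cdots r_{n-k}.
\]
The terms $k=0$ and $k=1$ show that $1-r_n^{-1}\ge h\gamma_0$ and $h\gamma_1r_{n-1}<1$. Thus $z=\liminf_nr_n$ lies in $(1,\infty)$. Fatou's lemma gives $1-z^{-1}\ge h\Gamma(z)$, so $h\le h_*$.

\paragraph{Part (iv).} Choose $\delta>0$ with $e^{a\delta}\Gamma(1)<a$. Put $z=e^{ah}$ and $N=\lceil T/h\rceil$. Then
\[
\sum_{k<N}\gamma_kz^k\le e^{a\delta}\Gamma(1)+e^{aT}\sum_{k>\delta/h}\gamma_k.
\]
For fixed $T$ the last term tends to zero with $h$. If the $p$th moment is finite, the tail sum is $o(h^p)$, so the last term also tends to zero for $T=(p/a)\log(1/h)$. Since $(1-z^{-1})/h\to a$, \eqref{eq:positive} applies for small $h$ in both cases. It gives $N(h)>N\ge T/h$, and $(1-u_{n+1}/u_n)/h\le(1-e^{-ah})/h\le a$ for $n<T/h$.

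Now let $(1+k)^{p+1}\gamma_k$ be bounded above, and bounded below by $c>0$. All moments of order less than $p$ are finite, so $\liminf_{h\to0}hN(h)/\log(1/h)\ge p/\Gamma(1)$.

For the upper bound, fix $0<a'<\Gamma(1)$ and $b>p/a'$. Put
\[
n=\lceil(b/h)\log(1/h)\rceil,\qquad m=\lfloor1/(2h\Gamma(1))\rfloor,
\]
so that $m\le n$ for small $h$. Suppose $N(h)>n+m$. Then $u_0,\ldots,u_{n+m}$ are positive and decreasing. Choose $k_0$ with $\sum_{k\le k_0}\gamma_k\ge a'$. We have $u_{t+1}\le(1-a'h)u_t$ for $k_0\le t<n$, whence $u_n=O(h^{a'b})$. On the other hand, each decrement is at most $h\Gamma(1)$, so $u_s\ge1/2$ for $s\le m$. Therefore, for some $c'>0$,
\[
u_n>u_n-u_{n+m}\ge h\sum_{t=n}^{n+m-1}\sum_{s=0}^m\gamma_{t-s}u_s
\ge\frac{c\,hm^2}{2(n+m)^{p+1}}\ge\frac{c'h^p}{\log^{p+1}(1/h)}.
\]
Since $a'b>p$, the two estimates are incompatible for small $h$. So $N(h)\le n+m$ and $\limsup_{h\to0}hN(h)/\log(1/h)\le b$. Letting $b\downarrow p/a'$ and $a'\uparrow\Gamma(1)$ finishes the proof.\qed

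\section{Proof of Theorem~\ref{th:sweeps}}\label{app:sweeps}

We keep the notation of Appendix~\ref{app:exact}. Write $\ell^r$ and $z_*^\ell$ also for the vectors with these entries. Since $l+k\le\ell(1+k)$ for $1\le l\le\ell$, and since $\Lambda h_*=1-z_*^{-1}$,
\begin{equation}\label{eq:weights}
K\ell^r\le h\nu_r\,\ell^{r+1},\qquad
Kz_*^\ell\le h\Lambda\sum_{l=1}^\ell z_*^l=\frac{h}{h_*}(z_*^\ell-\one).
\end{equation}
Let $\bx=(\bt^{(0)},\ldots,\bt^{(n)})$ and $\bt=\bt^{(n)}$. Then $\bx$ is a fixed point of $\cT_{n,\bt}$, and $|\bx-\bar\bt|\le Bh\ell$. By \eqref{eq:compare} and \eqref{eq:lip},
\begin{equation}\label{eq:defect}
\norm{\bF^{(n)}[\bx]-\bG_R^{(n)}(\bt^{(n)})}\le Bh\sum_{k=0}^n\gamma_k\,(K^{R-1}\ell)_k.
\end{equation}

In case (i), \eqref{eq:weights} gives $K^{R-1}\ell\le h^{R-1}\nu_1\cdots\nu_{R-1}\ell^R$ and $K^i\one\le h^i\nu_0\cdots\nu_{i-1}\ell^i$. So the right-hand side of \eqref{eq:defect} is at most $\epsilon_R$, and that of \eqref{eq:lipGR} is at most $\Lambda_R$.

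In case (ii), use $\ell\le z_*^\ell/(z_*-1)$. The right-hand side of \eqref{eq:defect} is then at most
\[
\frac{Bh\Lambda}{z_*-1}\Big(\frac h{h_*}\Big)^{R-1}=\frac{B}{z_*}\Big(\frac h{h_*}\Big)^R\le\epsilon_R.
\]
Also $\one+Kz_*^\ell\le z_*^\ell$, so \eqref{eq:super} gives $\operatorname{Lip}\bG_R^{(n)}\le\Lambda$.

In both cases $e_n=\norm{\bt^{(n)}-\tbt^{(n)}}$ satisfies $e_0=0$ and $e_{n+1}\le(1+h\Lambda_R)e_n+h\epsilon_R$. Summing the geometric series gives the claim.\qed

\section{Proofs of Theorem~\ref{th:series} and Corollary~\ref{cor:long}}\label{app:series}

Fix $n$. Let $\bv_1,\ldots,\bv_m$ be histories with $\norm{\bv_i^{(s)}}\le(n-s)^{p_i}$, where the $p_i$ are positive integers with sum $q\le R$. At every point of $\cD^{t+1}$ we have
\begin{equation}\label{eq:multi}
\norm{D^m\bF^{(t)}[\bv_1,\ldots,\bv_m]}\le C(1+n-t)^q,
\end{equation}
for all $t\le n$ if $m<R$, and for $t=n$ if $m=R$. This follows from \eqref{eq:moments} and $n-(t-k)\le(1+n-t)(1+k)$. In the case $m=R$, $t=n$, the terms with some $k_i=0$ vanish because $\bv_i^{(n)}=0$.

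Induction on $j$ in \eqref{eq:rec}, using \eqref{eq:multi}, now gives
\begin{equation}\label{eq:coef}
\norm{\bY_j^{(s)}}\le C(n-s)^j\quad(1\le j<R),\qquad \norm{\bA_j^{(t)}}\le C(1+n-t)^j\quad(0\le j<R).
\end{equation}
Taking $t=n$ shows that the $\bM_j^{(n)}$, $j<R$, are uniformly bounded.

\begin{lemma}[Expansion along approximate trajectories]\label{lem:expand}
Let $1\le r\le R$ and $h\le1$. Suppose a history $\bx\in\cD^{n+1}$ satisfies
\[
\norm{\bx^{(t+1)}-\bx^{(t)}+h\bF^{(t)}[\bx]}\le C_0h^r\qquad\text{for all }t<n.
\]
Then $\norm{\bF^{(n)}[\bx]-\bP_r^{(n)}(\bx^{(n)})}\le Ch^r$, where $C$ depends only on $C_0$, $R$ and the constants of Assumption~\ref{ass:smooth}.
\end{lemma}

\begin{proof}
Evaluate \eqref{eq:rec} at $\bt=\bx^{(n)}$, and put $\bE_q=\bx-\bar\bt-\sum_{j=1}^{q-1}h^j\bY_j$. We prove, for $q=1,\ldots,r$, that
\begin{align}
\norm{\bE_q^{(s)}}&\le Ch^q(n-s)^q,\label{eq:H}\\
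\Big\lVert\bF^{(t)}[\bx]-\sum_{j=0}^{q-1}h^j\bA_j^{(t)}\Big\rVert&\le Ch^q(1+n-t)^q,\label{eq:U}
\end{align}
for all $s,t\le n$, except that for $q=R$ we claim \eqref{eq:U} only at $t=n$. The lemma is \eqref{eq:U} with $q=r$ and $t=n$. For $q=1$, \eqref{eq:H} holds with constant $B+C_0$.

\emph{From \eqref{eq:H} at levels $1,\ldots,q$ to \eqref{eq:U} at level $q$.} Taylor's formula with integral remainder and \eqref{eq:multi} give
\[
\bF^{(t)}[\bx]=\bF^{(t)}(\bt)+\sum_{m=1}^{q-1}\frac1{m!}D^m\bF^{(t)}(\bt)[\bE_1,\ldots,\bE_1]+O\big(h^q(1+n-t)^q\big).
\]
Give the arguments $h^j\bY_j$ and $\bE_j$ weight $j$. Whenever a term has total weight less than $q$ and has an argument of the form $\bE_j$, split the first such argument using $\bE_j=h^j\bY_j+\bE_{j+1}$. Of the two new terms, one has the same weight and one fewer $\bE$-argument, and the other has weight larger by one. So the procedure ends after a number of splits bounded in terms of $R$.

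The final terms of weight less than $q$ are $\frac1{m!}D^m\bF^{(t)}(\bt)[h^{j_1}\bY_{j_1},\ldots,h^{j_m}\bY_{j_m}]$ with $j_1+\cdots+j_m<q$, each occurring once. By \eqref{eq:rec} they sum to $\sum_{j=1}^{q-1}h^j\bA_j^{(t)}$. Every other final term has weight exactly $q$, and is $O(h^q(1+n-t)^q)$ by \eqref{eq:multi}, \eqref{eq:coef} and \eqref{eq:H}.

\emph{From \eqref{eq:U} at level $q<r$ to \eqref{eq:H} at level $q+1$.} By \eqref{eq:rec},
\[
\bE_{q+1}^{(s)}=\sum_{t=s}^{n-1}\Big(\bx^{(t)}-\bx^{(t+1)}-h\sum_{j=0}^{q-1}h^j\bA_j^{(t)}\Big).
\]
Each summand has norm at most $C_0h^r+Ch^{q+1}(1+n-t)^q$. There are $n-s$ summands, $h^r\le h^{q+1}$, and $1+n-t\le2(n-s)$. This proves \eqref{eq:H} at level $q+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:series}]
The lemma with $\bx$ the true trajectory, $C_0=0$ and $r=R$ gives \eqref{eq:local2}.

The left-hand side of \eqref{eq:local1} equals $h\norm{\bF^{(n)}[\tbt]-\bP_R^{(n)}(\tbt^{(n)})}$, which is $O(h)$ uniformly in $n$. Suppose it is $O(h^r)$ uniformly in $n$ for some $r\le R$. Apply the lemma to $\tbt$ and use $\bP_R^{(n)}-\bP_r^{(n)}=O(h^r)$. This shows that it is $O(h^{r+1})$. After $R$ such steps we obtain \eqref{eq:local1}.

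Finally, \eqref{eq:lip} holds on the convex set $\cD$ by the mean value inequality. With \eqref{eq:local1} it shows that $e_n=\max_{s\le n}\norm{\bt^{(s)}-\tbt^{(s)}}$ satisfies $e_{n+1}\le(1+h\Gamma(1))e_n+Ch^{R+1}$. Since $e_0=0$, \eqref{eq:global} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:long}]
Differentiate \eqref{eq:rec} with respect to $\bt$ in a unit direction, for $j<R$. The derivative either falls on one of the $\bY_{j_i}$, or replaces $D^m\bF^{(t)}$ by $D^{m+1}\bF^{(t)}$ with a constant history as the extra argument. Since $m+1\le j+1\le R$, the sums that arise are finite by \eqref{eq:moments} of order $R+1$. The induction that proved \eqref{eq:coef} therefore gives the same bounds for the derivatives. So the $\bM_j^{(n)}$, $j<R$, are Lipschitz uniformly in $n$, and $\mathrm{id}-h\bP_R^{(n)}$ is $(1-\alpha h+Ch^2)$-Lipschitz.

By \eqref{eq:local2}, the error $e_n=\norm{\bt^{(n)}-\tbt^{(n)}}$ satisfies
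\[
e_{n+1}\le(1-\alpha h+Ch^2)e_n+Ch^{R+1}.
\]
If $\alpha>0$ and $Ch\le\alpha/2$, this gives $e_n\le2Ch^R/\alpha$. If $\alpha=0$, it gives $e_n\le Cnh^{R+1}e^{Cnh^2}$.
\end{proof}

\section{Proof of Theorem~\ref{th:analytic}}\label{app:analytic}

We apply Cauchy's estimates in the learning rate. For a complex learning rate, the reconstructed history may leave $\cD_\rho$ far in the past. We therefore reconstruct only the last $W$ steps and telescope in $W$.

Put $z=z_*$, $a=\min\{h_*/2,\rho/(2B)\}$, $c_1=(a/2)\log z$ and $h_0=a/2$. Fix $n$ and $\bt\in\cD_{\rho/2}$. Give complex histories the norm $\norm{\bx}_z=\max_\ell z^{-\ell}\norm{\bx^{(n-\ell)}}$. In this norm $\bF^{(n)}$ is $\Lambda$-Lipschitz on $\cD_\rho^{n+1}$.

\paragraph{Step 1: finite windows.} For integers $W\ge0$, $\eta\in\mathbb C$ and $\bx\in\cD_\rho^{n+1}$, define
\[
(\cS_{W,\eta}\bx)^{(s)}=\bt+\eta\sum_{t=\max(s,n-W)}^{n-1}\bF^{(t)}[\bx].
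\]
For $W\ge n$ this is the sweep \eqref{eq:sweep} with $\eta$ in place of $h$. Passing from $W-1$ to $W$ adds at most the term $t=n-W$, and only to entries with $s\le n-W$. Hence, for all $\eta$ and $W\ge1$,
\begin{equation}\label{eq:window}
\norm{\cS_{W,\eta}\bx-\cS_{W-1,\eta}\bx}_z\le|\eta|Bz^{-W}.
\end{equation}

Let $W\ge1$ and $|\eta|\le a/W$. Then $\cS_{W,\eta}$ maps $\cD_\rho^{n+1}$ into its compact subset $\{\bx:\max_s\norm{\bx^{(s)}-\bt}\le\rho/2\}$. It is $\frac12$-Lipschitz in $\norm{\cdot}_z$, by the second bound in \eqref{eq:weights} with $|\eta|$ in place of $h$. So it has a unique fixed point $\by_W(\eta)$. As a uniform limit of iterates, $\by_W$ is continuous on the disk $|\eta|\le a/W$ and holomorphic inside it. Put $\by_0=\bar\bt$ and $\bH_W(\eta)=\bF^{(n)}[\by_W(\eta)]$.

\paragraph{Step 2: Taylor coefficients.} By \eqref{eq:window} and the contraction property, $\norm{\by_W-\by_{W-1}}_z\le2|\eta|Bz^{-W}$. Since $2a\Lambda\le h_*\Lambda<1$, the difference $\Delta_W=\bH_W-\bH_{W-1}$ has norm at most $Bz^{-W}$ for $|\eta|\le a/W$. Its Taylor coefficients at zero therefore satisfy
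\[
\norm{\Delta_{W,j}}\le Bz^{-W}(W/a)^j.
\]
We have $\Delta_W=0$ for $W>n$. The Taylor coefficients of $\by_n(\eta)$ and of $\bF^{(t)}[\by_n(\eta)]$ obey \eqref{eq:rec}, so those of $\bH_n$ are the $\bM_j^{(n)}(\bt)$. Consequently
\[
\bP_R^{(n)}(\bt)=\bF^{(n)}(\bt)+\sum_{W\ge1}\sum_{j<R}h^j\Delta_{W,j}.
\]

\paragraph{Step 3: truncation.} Let $V=\lfloor a/(2h)\rfloor\ge1$. For $W\le V$ we have $hW/a\le1/2$. So the Taylor series of $\Delta_W$ converges at $h$, and its terms with $j\ge R$ contribute at most $2^{1-R}Bz^{-W}$. For $W>V$ and $j<R$ we have $j<c_1/h$, so $(hW/a)^j\le e^{jhW/a}\le z^{W/2}$. Therefore
\begin{equation}\label{eq:trunc}
\norm{\bP_R^{(n)}(\bt)-\bH_V(h)}\le2^{1-R}B\sum_{W\ge1}z^{-W}+RB\sum_{W>V}z^{-W/2}\le Ce^{-c_2/h}
\end{equation}
for a sufficiently small $c_2\in(0,c_1)$.

In particular $\bP_R^{(n)}$ is bounded by $B+C$ on $\cD_{\rho/2}$, where it is holomorphic by \eqref{eq:rec}. By Cauchy's estimate in $\bt$ and convexity, it is Lipschitz on $\cD$ with a constant independent of $n$ and $h$.

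\paragraph{Step 4: the true trajectory.} Let $\bx=(\bt^{(0)},\ldots,\bt^{(n)})$ and $\bt=\bt^{(n)}$. Then $\bx=\cS_{W,h}\bx$ for all $W\ge n$. By \eqref{eq:window}, $\norm{\bx-\cS_{V,h}\bx}_z\le hB\sum_{W>V}z^{-W}$. The contraction property gives $\norm{\bx-\by_V(h)}_z\le Cz^{-V}\le Ce^{-c_1/h}$. Together with \eqref{eq:trunc}, this yields
\[
\norm{\bF^{(n)}[\bx]-\bP_R^{(n)}(\bt^{(n)})}\le Ce^{-c_2/h},
\]
which is the one-step bound. By Step~3, the global error satisfies $e_{n+1}\le(1+Ch)e_n+Che^{-c_2/h}$ with $e_0=0$. The second bound follows.\qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

In \eqref{eq:rec}, the first component of $\bY_1^{(s)}$ is $n-s$, and that of $\bY_j^{(s)}$ vanishes for $j\ge2$. Hence
\[
\bP_R^{(n)}(\xi,\zeta)=\Big(1,\ \sum_{k=0}^nc_k\sum_{j<R}\frac{f^{(j)}(\xi)}{j!}(hk)^j\Big).
\]
Both iterations have first component $\xi^{(t)}=\xi^{(0)}-th$. Along the true trajectory, the second component of $\bF^{(n)}$ is $\sum_{k\le n}c_kf(\xi^{(n)}+hk)$.

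(i) Mixed derivatives with respect to different past iterates vanish. The suprema of the pure derivatives at lag $k$ are a constant times $c_k$. This gives the stated equivalence. For $t\le n$ we have $\xi^{(t)}\in[0,1]$, so each Taylor remainder of $f$ is at least $(hk)^R/R!$. Therefore
\[
\tilde\zeta^{(n)}-\zeta^{(n)}\ge h\sum_{t<n}\sum_{k\le t}c_k\frac{(hk)^R}{R!}=\frac{h^R}{R!}\sum_{k<n}h(n-k)\,k^Rc_k.
\]
Since $h(n-k)\to1$ for each $k$, Fatou's lemma gives the claim.

(ii) Assumption~\ref{ass:analytic} holds with $\rho=1/2$. We have $\xi^{(n)}=0$. With $m=\lceil R/2\rceil$, the Taylor remainder of $f$ at zero is $(-x^2)^m/(1+x^2)$. So all terms of the error have the same sign. Since $nh\in[1,2]$, the term $k=n$ alone has absolute value at least $\beta^n/5$.\qed

\section{Proof of Theorem~\ref{th:loss}}\label{app:loss}

Let $\bg=\nabla\cL$, let $\phi_t$ be the local flow of $\dot\bt=\bg(\bt)$, and put $\bQ_m(\bt)=\partial_t^m\phi_t(\bt)|_{t=0}$.

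\paragraph{Step 1: dependence on the moments.} Fix $\bt$. Let $\Pi_j(\bv_1,\ldots,\bv_j)$ be the coefficient of $h^j$ in the Taylor expansion of $\bg(\bt+\sum_ih^i\bv_i)$. In the present case \eqref{eq:rec} reads
\[
\bA_j^{(t)}=\sum_{k=0}^tc_k\,\Pi_j(\bY_1^{(t-k)},\ldots,\bY_j^{(t-k)}).
\]
On any ball, Assumption~\ref{ass:smooth} holds for every $R$, so the bounds \eqref{eq:coef} are available. By induction on $j$ and dominated convergence, $\bY_j^{(n-\ell)}\to\by_j(\ell)$ and $\bA_j^{(n-\ell)}\to\ba_j(\ell)$ as $n\to\infty$, for each fixed $\ell$. The limits satisfy
\[
\bp_j(\ell)=\Pi_j(\by_1(\ell),\ldots,\by_j(\ell)),\qquad
\ba_j(\ell)=\sum_{k\ge0}c_k\,\bp_j(\ell+k),\qquad
\by_{j+1}(\ell)=\sum_{l=1}^\ell\ba_j(l),
\]
where the first equation defines $\bp_j$, and $\bp_0=\bg(\bt)$. In particular $\bM_j(\bt)=\ba_j(0)$ exists.

By induction, $\by_j$, $\bp_j$ and $\ba_j$ are polynomials in $\ell$ of degree at most $j$, with coefficients polynomial in the derivatives of $\cL$ at $\bt$. The first two depend on the weights only through $\mu_0,\ldots,\mu_{j-1}$, and the third only through $\mu_0,\ldots,\mu_j$. Let $\by_j^*$ and $\bp_j^*$ be the coefficients of $\ell^j$. Then
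\[
\bp_j^*=\Pi_j(\by_1^*,\ldots,\by_j^*),\qquad (j+1)\by_{j+1}^*=\mu_0\bp_j^*.
\]
This is the recursion for the Taylor coefficients of $t\mapsto\phi_{\mu_0t}(\bt)$. Hence $\bp_j^*=\mu_0^j\bQ_{j+1}(\bt)/j!$.

Now $\bM_j(\bt)=\sum_kc_k\bp_j(k)$ equals $\mu_j\bp_j^*$ plus terms involving only $\mu_0,\ldots,\mu_{j-1}$. We conclude that
\begin{equation}\label{eq:diff}
\mu_i=\hat\mu_i\ \text{ for all }i<j\quad\Longrightarrow\quad
\bM_j-\hat\bM_j=(\mu_j-\hat\mu_j)\frac{\mu_0^j}{j!}\,\bQ_{j+1}.
\end{equation}

\paragraph{Step 2: every $\hat\bM_j$ is a gradient.} This is the heavy-ball result of \cite{CS25b}. We first show that $\hat\bM_j^{(n)}$ has a symmetric Jacobian for each fixed $n$. The statement is local, so we may assume that $\cL$ has compact support.

For geometric weights, $\bF^{(n)}[\bx]=\hat c_0\bg(\bx^{(n)})+\hat\beta\bF^{(n-1)}[\bx]$. So for small $h>0$ the exact updates are
\[
\bG^{(0)}=\hat c_0\bg,\qquad
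\bG^{(n)}=\hat c_0\bg+\hat\beta\,\bG^{(n-1)}\circ(\mathrm{id}-h\bG^{(n-1)})^{-1}.
\]
By induction and the inverse function theorem, these formulas define smooth functions of $(h,\bt)$ for $h$ near $0$, with bounded Jacobians in $\bt$. The Jacobian of $\bG^{(n)}$ is $\hat c_0\nabla^2\cL+\hat\beta X(I-hX)^{-1}$, where $X$ is the Jacobian of $\bG^{(n-1)}$ at the preimage. It is symmetric by induction.

By \eqref{eq:asym}, the $\hat\bM_j^{(n)}$ are the Taylor coefficients of $\bG^{(n)}$ at $h=0$. So they have symmetric Jacobians, and their integrals over closed curves vanish. By \eqref{eq:coef} and dominated convergence, so do those of the smooth field $\hat\bM_j$. It is therefore a gradient.

\paragraph{Step 3: for $m\ge3$, $\bQ_m$ need not be a gradient.} It suffices to take $d=3$. Write $\bt=(\xi,\boldsymbol\zeta)\in\R\times\R^2$ and let
\[
\cL=\xi+\tfrac12\boldsymbol\zeta^{\mathsf T}(U+\delta\xi S)\boldsymbol\zeta,\qquad
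U=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad S=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Then $\phi_t(0)=(t,0,0)$. The $\boldsymbol\zeta\boldsymbol\zeta$ block $Z(t)$ of the Jacobian of $\phi_t$ at $0$ solves $\dot Z=(U+\delta tS)Z$ with $Z(0)=I$. Its $m$th derivative at $t=0$, denoted $Z_m$, is the corresponding block of the Jacobian of $\bQ_m$ at $0$. From $Z_{m+1}=UZ_m+m\delta SZ_{m-1}$ we obtain, for fixed $m$,
\[
Z_m=U^m+\delta\sum_{i=1}^{m-1}i\,U^{m-1-i}SU^{i-1}+O(\delta^2).
\]
Only $i=1$ contributes to the $(1,2)$ entry of the sum, and only $i=m-1$ to the $(2,1)$ entry. Thus $(Z_m)_{21}-(Z_m)_{12}=(m-2)\delta+O(\delta^2)$, which is nonzero for small $\delta>0$.

\paragraph{Step 4: conclusion.} If $\mu_j=\hat\mu_j$ for all $j\le J$, then $\bM_j=\hat\bM_j$ for these $j$ by \eqref{eq:diff}, and Step~2 applies. Otherwise let $j\le J$ be the first index with $\mu_j\ne\hat\mu_j$. By the choice of $\hat c$ we have $j\ge2$. By \eqref{eq:diff} and Steps~2 and~3, $\bM_j$ is not a gradient for some loss.

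Finally, suppose all the moments agree. Both sequences decay exponentially, so $\sum_k(c_k-\hat c_k)e^{kt}$ is analytic near $t=0$, and all its derivatives vanish there. The power series $\sum_k(c_k-\hat c_k)z^k$ has radius of convergence greater than $1$ and vanishes near $z=1$. Hence $c_k=\hat c_k$ for all $k$.\qed

\end{document}
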